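# HOW MUCH INPUT DATA IS ENOUGH FOR FIXED CONFIDENCE RANKING AND SELECTION? AN ANSWER UP TO LOG LOG K FOR CONVEX INPUT MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Input uncertainty (IU) limits Ranking and Selection (R&S) no matter how much simulation is run. We determine how many stages of sequential data are needed to select among $K$ designs, up to factors of $\log\log K$. The simulation model is arbitrary, the input model must be convex and dominated, and computation is not counted. We define a characteristic time $T(\delta)$ in terms of a single observation. Every procedure that selects a $\delta$-optimal design with probability $3/4$ needs $T(\delta)$ expected stages in the worst case. A new procedure achieves expected opportunity cost $O(\delta\log\log K)$ in $O(T(\delta)\log\log K)$ expected stages, with no normality, smoothness or tail assumption. Earlier bounds of this generality left a gap of order $\log K$. Under an indifference zone, the analogous lower bound is attained at confidence $1-\alpha$ within a factor $O(\log(\alpha^{-1}\log K))$, and this dependence on $K$ is sharp.

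## 1 INTRODUCTION

A simulation driven by estimated input distributions errs in two ways. Stochastic uncertainty (SU) is due to the finite number of replications, and computing removes it. Input uncertainty (IU) is due to the finite amount of real data, and computing does not. When simulation is used to choose a design, the supply of data is therefore the ultimate constraint.

Fixed confidence Ranking and Selection (R&S) seeks such a choice with a prescribed error probability. Three guarantees are in common use: correct selection under an indifference zone (IZ) (Bechhofer (1954), Kim and Nelson (2001)), selection of a good design (Ma and Henderson (2017)), and correct selection without an IZ (Fan et al. (2016)). In the classical normal model, the IZ sample size can be read off a least favorable configuration. Under IU, the errors of all designs are coupled through the shared data and need not be normal (Song et al. (2015), Song and Nelson (2019)).

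Wu and Zhou (2019) formulate fixed confidence R&S with data that arrive in stages, and ask how small the expected number of stages can be made. They find their elimination procedure conservative, partly because it ignores the common input distribution effect. Later procedures for streaming data include those of Wu et al. (2024), Wang and Zhou (2025), and Gonzalez-Hodar and Song (2025). In the bandit literature, Katz-Samuels et al. (2020) and Saad et al. (2023) exploit correlation in Gaussian or bounded models. None of these works identifies the data requirement of a general simulation model. Uniform confidence bounds cannot identify it, since selection may be easy when uniform estimation is not (Shalev-Shwartz et al. (2010)).

The closest general results come from statistical decision theory. Pairwise tests between convex hypotheses (Le Cam (1973), Birgé (1983)) solve a $K$-ary problem within a factor of order $\log K$ of the optimal sample size (Goldenshluger et al. (2015)). For decision making with convex model classes, the upper and lower bounds of Foster et al. (2022) differ by a factor $\log K$. Chen et al. (2024) replace it by the logarithm of a fractional covering number, which can be of the same order. Information-theoretic lower bounds are known to be tight for particular losses, such as those of density estimation (Yang and Barron (1999)).

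A factor $\log K$ is the entire cost of a Bonferroni correction, so these results cannot tell how much the common input effect saves. We reduce the gap to $\log\log K$ for every convex, dominated input model.

- *Good selection.* A one-observation quantity $T(\delta)$ bounds the number of stages from below (Theorem 1). At any fixed confidence, it is attained up to a factor $O(\log\log K)$ in the number of stages and in the tolerance (Theorem 2).
- *IZ selection.* The analogous bound is attained with no loss in tolerance, even if the data stream drifts within the best design's preference zone (Theorem 3).
- *Selection without an IZ.* Given second moments, the same quantity governs the guarantee studied by Wu and Zhou. This result is a worst case over subsets of designs compared with a known standard, and holds up to the cost of estimating one mean (Theorem 4).
- *Tightness.* The factor $\log\log K$ in the IZ result is necessary, and so is a growing loss of tolerance in good selection (Theorem 5).

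Several tools are borrowed. The lower bound is the usual rate-distortion argument (see, e.g., Xu and Raginsky (2017)). Averaging the model given the target action, and compressing that target, come from Russo and Van Roy (2016, 2022). Converting a Bayesian inequality into a one-step minimax update follows Lattimore and György (2021). The new step is to compress the target repeatedly, using the lower bound itself to certify each compression.

## 2 PROBLEM FORMULATION

### 2.1 Basic Notations

Let $\mathcal I=\{1,\dots,K\}$, $K\ge2$, be the designs. Stage $n$ yields an observation $\zeta_n$. Unless stated otherwise, the observations are i.i.d. from an unknown member $P$ of a known class $\mathcal P$. Design $i$ has performance $H_i(P)=\mathbb E_P[h_i(\zeta)]$ for a known function $h_i$.

This covers two situations. In the first, $\zeta$ is an input datum and $h_i$ is a simulation model that can be evaluated freely, so only IU remains. In the second, $\zeta$ also contains one simulated output per design, driven by that datum, and $h_i$ reads off the $i$th output. Then SU and common random numbers are part of $P$.

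**Assumption 1.** *The class $\mathcal P$ is convex, its members have densities with respect to one probability measure $\nu$, and every $h_i$ is integrable under every $P\in\mathcal P$.*

Examples are all distributions on a countable set, all densities obeying given moment bounds, and all mixtures of a parametric family of densities. A parametric family that is not closed under mixing is not covered. Fix $\delta>0$ and write

- (i) $f(P)=\max_iH_i(P)$, and $r(P,i)=f(P)-H_i(P)$ for the opportunity cost, with $r(P,\lambda)=\sum_i\lambda(i)r(P,i)$ for a distribution $\lambda$ on $\mathcal I$;
- (ii) $G(P)=G_\delta(P)=\{i:r(P,i)\le\delta\}$ for the good designs;
- (iii) $\mathcal P_i=\{P\in\mathcal P:H_i(P)-H_j(P)\ge\delta\ \forall j\ne i\}$ for the preference zone of design $i$, which is convex, and $b(P)=i$ on $\mathcal P_i$;
- (iv) $\mathrm{KL}$, $\mathrm{kl}$ and $I(\cdot\,;\cdot)$ for relative entropy, its Bernoulli version and mutual information, all in nats.

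We put $\Lambda=\max\{1,\ln\ln K\}$, and $C$ denotes absolute constants. We often use that $I(X;Y)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y|X)\|u)$ for every $u$, with equality when $u$ is the law of $Y$.

### 2.2 Fixed Confidence R&S and the Characteristic Time

A procedure consists of a stopping time $\tau$ and a selection $\hat b$, both possibly randomized. Throughout, $\alpha\in(0,1/4]$. Let $\tau^*(\delta,\alpha)$ be the infimum of $\max\{1,\sup_P\mathbb E_P\tau\}$ over procedures with $\mathbb P_P(\hat b\in G(P))\ge1-\alpha$ for all $P\in\mathcal P$.

A *configuration* is a random element $\mathbf P$ of $\mathcal P$ with finitely many values, and $\zeta$ then denotes one draw from $\mathbf P$. A *selector* is a random design $A$ with $\mathbb P(A\in G(\mathbf P)\mid\mathbf P)\ge3/4$.

**Definition 1.** *The characteristic time $T(\delta)$ is the smallest $t\ge1$ such that every configuration with at most $K$ values has a selector with*
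$$I(\mathbf P;A)\le t\,I(\mathbf P;\zeta).$$

Thus $T$ is the worst ratio of the information needed to name a good design to the information supplied by one stage. There is also a version without configurations. Let $\psi(x)=\mathrm{kl}(3/4,x)$ for $x<3/4$ and $\psi(x)=0$ otherwise, so that $\psi(x)\le\ln(1/x)$. Let $T^\circ(\delta)$ be the infimum of all $t\ge1$ such that, for every $Q\in\mathcal P$, some distribution $u$ on $\mathcal I$ satisfies
$$\psi\big(u(G(P))\big)\le t\,\mathrm{KL}(P\|Q)\qquad\text{for all }P\in\mathcal P.\tag{1}$$

The IZ quantities $\tau^*_{IZ}$, $T_{IZ}$ and $T^\circ_{IZ}$ are defined in the same way, with three changes. The distribution $P$ ranges over the preference zones (while $Q$ still ranges over $\mathcal P$), $G(P)=\{b(P)\}$, and the configurations in Definition 1 have at most one value in each zone.

**Theorem 1** *Let Assumption 1 hold. Then $T(\delta)\le T^\circ(\delta)\le\tau^*(\delta,\alpha)$. Moreover, $T(\delta)\le t$ if $t\ge1$ and, on every set of at most $K$ distributions, some procedure succeeds with probability $3/4$ within $t$ expected stages. Both claims hold for the IZ quantities, with sets containing at most one distribution per zone.*

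*Proof.* Take a procedure that succeeds with probability $3/4$ under $P$ and has $\mathbb E_P\tau\le t$. Let $u$ be the law of its selection under $Q$, with the probability of not stopping assigned to any design. For a bounded stopping time $\sigma$ and an event $E$ determined at $\sigma$,
$$\mathrm{kl}(\mathbb P_P(E),\mathbb P_Q(E))\le\mathbb E_P[\sigma]\,\mathrm{KL}(P\|Q)$$
(Kaufmann et al. (2016), Lemma 1). Apply this to $\sigma=\tau\wedge n$ and $E=\{\tau\le n,\hat b\in G(P)\}$, and let $n\to\infty$. This gives the inequality in (1) at $P$, so $T^\circ\le\tau^*$.

Now suppose that this inequality holds at the values of a configuration $\mathbf P$, with $Q=\mathbb E\mathbf P$. Given $\mathbf P=P$, draw $A$ from $u$ if $u(G(P))\ge3/4$, and from $\frac34u(\cdot|G(P))+\frac14u(\cdot|G(P)^c)$ otherwise. This is a selector, and its conditional law has divergence $\psi(u(G(P)))$ from $u$. Hence $I(\mathbf P;A)\le t\,\mathbb E\,\mathrm{KL}(\mathbf P\|Q)=t\,I(\mathbf P;\zeta)$, which proves the remaining claims. ∎

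Formula (1) registers the common input effect directly. By the Cauchy–Schwarz inequality and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$,
$$|\mathbb E_Ph-\mathbb E_Qh|\le2\sigma\sqrt{\mathrm{KL}(P\|Q)}\qquad\text{if }\mathbb E_Ph^2,\ \mathbb E_Qh^2\le\sigma^2.\tag{2}$$
Consider a nonparametric form of the quadratic example of Wu and Zhou (2019), with $h_i(\zeta)=-(x_i-\zeta)^2$, $|x_i|\le1$, and all densities with $\mathbb E\zeta^2\le1$. Write $\mu_P$ for the mean. Let $u$ put mass $3/4$ on a best design for the mean $\mu_Q$, and mass $2^{-|k|-3}$ on a best design for $\mu_Q+k\delta/4$, for each integer $k\ne0$. One of these designs, with $|k|=\lfloor4|\mu_P-\mu_Q|/\delta\rfloor$, is good for $P$. So $\psi(u(G(P)))\le3k^2$, and $T^\circ(\delta)\le\max\{1,192/\delta^2\}$ for every $K$.

## 3 PROCEDURE DESIGN

Assumption 1 is in force, and $T=T(\delta)$ and $T_{IZ}=T_{IZ}(\delta)$ are assumed finite whenever they are used.

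### 3.1 Two Properties of Configurations

**Lemma 1.** *(i) For every configuration $\mathbf Q$ with at most $K$ values, there is a distribution $u$ on $\mathcal I$ with*
$$\mathbb E\ln\frac1{u(G(\mathbf Q))}\le\frac43\big(T\,I(\mathbf Q;\zeta)+\ln2\big).$$
*(ii) If $G(Q_0)\cap G(Q_1)=\emptyset$, the uniform configuration on $\{Q_0,Q_1\}$ has $I(\mathbf Q;\zeta)>1/(8T)$.*

*Both statements hold in the IZ setting, with $T_{IZ}$ and at most one value per zone.*

*Proof.* Take the selector of Definition 1, with conditional law $\lambda_Q$ and marginal law $u$. By data processing,
$$\mathrm{KL}(\lambda_Q\|u)\ge\mathrm{kl}\big(\lambda_Q(G(Q)),u(G(Q))\big)\ge\tfrac34\ln\frac1{u(G(Q))}-\ln2.$$
Averaging gives (i). In case (ii), the selector identifies $\mathbf Q$ with probability at least $3/4$. Fano's inequality gives $I(\mathbf Q;A)\ge\mathrm{kl}(3/4,1/2)>1/8$. ∎

The next lemma says that an uninformative configuration has little at stake. It is the reason that no tail assumption is needed.

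**Lemma 2.** *Every configuration $\mathbf Q$ with at most $K$ values satisfies*
$$\mathbb Ef(\mathbf Q)-f(\mathbb E\mathbf Q)\le\tfrac{25}3\delta+16\,T\delta\,I(\mathbf Q;\zeta).$$

*Proof.* Let $\bar Q=\mathbb E\mathbf Q$. On the convex hull of the values of $\mathbf Q$, put $\kappa(Q)=\mathrm{KL}(Q\|\bar Q)$ and $\phi=f-8T\delta\kappa$. Densities with respect to $\bar Q$ are bounded there, so $\kappa$ and $\phi$ are continuous along segments.

*Step 1: binary splits.* Let $Q_t=(1-t)Q_0+tQ_1$ be a segment in this hull. We claim that
$$g(t):=(1-t)\phi(Q_0)+t\phi(Q_1)-\phi(Q_t)\le2\delta,\qquad t\in[0,1].\tag{3}$$
Suppose $\max g>0$, and let $t\in(0,1)$ be the smallest maximizer. For $0\le s\le s_0=\min\{t,1-t\}$ and a function $F$, write $D_sF=\frac12F(Q_{t-s})+\frac12F(Q_{t+s})-F(Q_t)$. Then $D_s\kappa$ is the mutual information of the uniform configuration on $Q_{t\pm s}$, and
$$g(t)-\tfrac12g(t-s)-\tfrac12g(t+s)=D_sf-8T\delta D_s\kappa.$$
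If $D_s\kappa\le1/(8T)$, Lemma 1(ii) gives a design that is good for both $Q_{t\pm s}$. Its performance is affine along the segment, so $D_sf\le\delta$.

If $D_{s_0}\kappa>1/(8T)$, continuity gives $s>0$ with $D_s\kappa=1/(8T)$. The last display is then nonpositive, so $t-s$ is also a maximizer, a contradiction. Hence $D_{s_0}\kappa\le1/(8T)$. One of $g(t\pm s_0)$ is zero, so $g(t)\le g(t)/2+\delta$. This proves (3).

*Step 2: a short sequence of splits.* Take $u$ from Lemma 1(i). Let $Z=(Z_1,Z_2,\dots)$ be i.i.d. draws from $u$, independent of $\mathbf Q$, and let $N$ be the first index with $Z_N\in G(\mathbf Q)$. By Jensen's inequality, $\mathbb E\ln N\le\mathbb E\ln(1/u(G(\mathbf Q)))$.

Encode $N$ by the prefix code of Elias (1975), whose length is at most $2\log_2N+1$. Condition on $Z$ and reveal the bits one at a time. Each bit splits the conditional mean of $\mathbf Q$ in two, so by (3) it raises the expected value of $\phi$ at that mean by at most $2\delta$. With $\tilde Q=\mathbb E[\mathbf Q|N,Z]$, we obtain
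$$\mathbb E\phi(\tilde Q)\le\phi(\bar Q)+2\delta\,\mathbb E[2\log_2N+1].$$
Here $\kappa(\bar Q)=0$, and $\mathbb E\kappa(\tilde Q)\le I(\mathbf Q;\zeta)$ by convexity. Also $\mathbb Ef(\mathbf Q)-\delta\le\mathbb EH_{Z_N}(\mathbf Q)\le\mathbb Ef(\tilde Q)$. Therefore
$$\mathbb Ef(\mathbf Q)-f(\bar Q)\le3\delta+\frac{16\delta}{3\ln2}\big(T\,I(\mathbf Q;\zeta)+\ln2\big)+8T\delta\,I(\mathbf Q;\zeta),$$
which implies the claim. ∎

### 3.2 Weight Updates

The procedures keep a distribution $\pi$ of weights on the designs. For $\beta>0$, we measure its quality by
$$\Phi_\beta(\pi,P)=\min_\lambda\{r(P,\lambda)+\beta\,\mathrm{KL}(\lambda\|\pi)\}=-\beta\ln\sum_i\pi(i)e^{-r(P,i)/\beta}.$$
In the IZ setting we use $\ell(\pi,P)=\ln(1/\pi(b(P)))$. Both are nonnegative and convex in $\pi$.

An *epoch* converts weights that are good for a potential $\Phi$ into weights that are good for a more demanding potential $\Psi$. We use three types.

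| Type | $\Phi$ | $\Psi(q,P)$ | $m$ | $c$ | Range of $P$ |
|---|---|---|---|---|---|
| (a) | $\Phi_\beta$ | $\Phi_{M\beta}(q,P)$, $M\ge2$ | $2MT$ | $\delta+M\beta$ | $\mathcal P$ |
| (b) | $\Phi_\delta$ | $r(P,q)$ | $16T$ | $9\delta$ | $\mathcal P$ |
| (c) | $\ell$ | $4\ell(q,P)$ | $8T_{IZ}$ | $4$ | $\bigcup_i\mathcal P_i$ |

We need the following standard form of the minimax theorem.

**Lemma 3.** *Let $\mathcal U$ be a closed, bounded, convex subset of a Hilbert space. Let $F_z:\mathcal U\to(-\infty,\infty]$ be a family of convex, lower semicontinuous functions, each bounded below. If every finite convex combination of them is nonpositive somewhere, then they are all nonpositive at a common point.*

*Proof.* Sublevel sets are weakly compact. If the conclusion fails, finitely many of the sets $\{F_z\le\varepsilon\}$ have empty intersection for some $\varepsilon>0$. A separating hyperplane then gives a convex combination of these functions that is at least $\varepsilon$ wherever they are all finite. Perturbing its weights to be positive contradicts the hypothesis. ∎

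**Lemma 4.** *Fix a type and weights $\pi$ with $\Phi(\pi,P)<\infty$ for all $P$ in its range. There are weights $q$ and a measurable, countably valued map $x\mapsto\pi'_x$ from observations to weights such that, for all such $P$,*
$$\Psi(q,P)+m\,\mathbb E_P\Phi(\pi'_\zeta,P)\le(m+1)\,\Phi(\pi,P)+c.\tag{4}$$

*Proof.* We first prove (4) on average over an arbitrary configuration $\mathbf P$, with a constant smaller than $c$. Put $\beta=\delta$ for type (b) and $\beta=1$ for type (c).

Let $\lambda_P$ be the minimizer defining $\Phi_\beta(\pi,P)$, or the point mass at $b(P)$ for type (c). Given $\mathbf P$, draw $A\sim\lambda_{\mathbf P}$ and $\zeta\sim\mathbf P$ independently. Define
$$\mathbf Q=\mathbb E[\mathbf P\mid A],\qquad I=I(A;\zeta)=I(\mathbf Q;\zeta).$$
By convexity, $\mathbf Q$ is a configuration with at most $K$ values, and for type (c) it has at most one value per zone.

Let $\pi'_\zeta$ be the conditional law of $A$ given $\zeta$. Then
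$$\mathbb E\,\mathrm{KL}(\lambda_{\mathbf P}\|\pi'_\zeta)=I(\mathbf P;A)-I\le\mathbb E\,\mathrm{KL}(\lambda_{\mathbf P}\|\pi)-I,$$
and hence
$$\mathbb E\Phi(\pi'_\zeta,\mathbf P)\le\mathbb E\Phi(\pi,\mathbf P)-\beta I.\tag{5}$$

*Type (a).* Let $q=u$ be given by Lemma 1(i) for $\mathbf Q$. Given $A$, draw $A'\sim u(\cdot|G(\mathbf Q))$ independently of $\mathbf P$. Since performance is affine in the input distribution,
$$\mathbb Er(\mathbf P,A')-\mathbb Er(\mathbf P,A)=\mathbb E[H_A(\mathbf Q)-H_{A'}(\mathbf Q)]\le\delta.$$
Use the conditional law of $A'$ given $\mathbf P$ in the minimum defining $\Phi_{M\beta}(u,\mathbf P)$. By convexity, its expected divergence from $u$ is at most $\mathbb E\ln(1/u(G(\mathbf Q)))$. Since $\mathbb Er(\mathbf P,A)\le\mathbb E\Phi(\pi,\mathbf P)$,
$$\mathbb E\Psi(q,\mathbf P)\le\mathbb E\Phi(\pi,\mathbf P)+\delta+\tfrac43M\beta\,(TI+\ln2).$$

*Type (b).* Let $q$ be the point mass at a best design for $\mathbb E\mathbf P=\mathbb E\mathbf Q$. By Lemma 2,
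$$\mathbb E\Psi(q,\mathbf P)=\mathbb Er(\mathbf P,A)+\mathbb EH_A(\mathbf Q)-f(\mathbb E\mathbf Q)\le\mathbb E\Phi(\pi,\mathbf P)+\tfrac{25}3\delta+16T\delta I.$$

*Type (c).* With $q=u$ from Lemma 1(i), $\mathbb E\Psi(q,\mathbf P)\le\frac{16}3(T_{IZ}I+\ln2)$.

In each case the coefficient of $I$ is at most $m\beta$. Adding $m$ times (5) gives the averaged form of (4), with a constant $c'<c$ that does not depend on $\mathbf P$.

The pairs $(q,\pi')$ form a closed, bounded, convex subset of $\mathbb R^K\times L^2(\nu)^K$. The left side of (4) is convex on this set, and lower semicontinuous by Fatou's lemma. Lemma 3 gives one pair satisfying (4) with $c'$ for every $P$.

Finally, enumerate the positive rational probability vectors, and replace $\pi'_x$ by the first one that dominates $e^{-\varepsilon}\pi'_x$. This adds at most $m\beta\varepsilon$ to the left side, which is below $c-c'$ for small $\varepsilon$. ∎

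An epoch runs as follows. Given the current weights $\pi$, take $(q,\pi')$ from Lemma 4. With probability $1/(m+1)$, return $q$. Otherwise run one stage, replace $\pi$ by $\pi'_\zeta$, and repeat. Only countably many weight vectors can occur, so this is a measurable procedure. Its expected number of stages is $m$.

By (4), the process that equals $\Phi(\pi,P)$ during the epoch and $\Psi(q,P)-c$ afterwards is a supermartingale bounded below. By Fatou's lemma, an epoch started from $\pi$ returns weights with
$$\mathbb E_P\Psi(q,P)\le\Phi(\pi,P)+c.\tag{6}$$

### 3.3 The SC-IU Procedure

**Procedure: Sequential Compression under IU (SC-IU)**

- **Input.** $\delta>0$ and $M\ge2$.
- **Step 1.** Set $L=\lceil\log_M\ln K\rceil$ and $\beta=\delta M^{-L}$. Let $\pi$ be uniform.
- **Step 2.** Repeat $L$ times: run an epoch of type (a), replace $\pi$ by its output, and set $\beta\leftarrow M\beta$.
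- **Step 3.** Run an epoch of type (b), and let $q$ be its output.
- **Output.** Draw $\hat b$ from $q$.

**Theorem 2** *Let Assumption 1 hold. For every $P\in\mathcal P$, SC-IU satisfies*
$$\mathbb E_P\tau=(2ML+16)\,T(\delta),\qquad\mathbb E_P\,r(P,\hat b)\le(L+12)\,\delta.$$
*Consequently,*
$$T(\delta)\le\tau^*(\delta,\alpha)\le C\Lambda\,T\!\left(\frac{\alpha\delta}{C\Lambda}\right).$$

*Proof.* The expected lengths of the epochs add up to the stated value. Initially $\Phi_\beta(\pi,P)\le\beta\ln K\le\delta$. By (6), the $e$th epoch of Step 2 adds at most $\delta+\delta M^{e-L}$ to the expected potential. Step 2 thus ends with $\mathbb E_P\Phi_\delta(\pi,P)\le(L+3)\delta$, and Step 3 adds $9\delta$. For the last display, take $M=2$, so that $L\le3\Lambda$, and use Markov's inequality and Theorem 1. ∎

Three features deserve comment.

1. The double logarithm has a simple source. At the start, $\ln K$ nats separate the weights from the best design, and each epoch divides this number by $M$. Either the data supply the missing information, or Definition 1 shows that a design nearly as good can be named without it.
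2. Least favorable configurations exist approximately. By Theorems 1 and 2, the full problem is about as hard as the hardest problem in which $P$ is known to be one of $K$ given distributions.
3. The constants are moderate. For $K\le8\times10^6$ and $M=4$, SC-IU uses at most $32\,T(\delta)$ expected stages and has expected opportunity cost at most $14\delta$.

### 3.4 Selection with an Indifference Zone

**Theorem 3** *Let Assumption 1 hold. Then*
$$T_{IZ}(\delta)\le\tau^*_{IZ}(\delta,\alpha)\le C\,T_{IZ}(\delta)\ln\frac{\ln K}\alpha.$$
*The procedure attaining the upper bound does not need i.i.d. data. It selects $b$ with probability at least $1-\alpha$ whenever the conditional law of every observation given the past lies in $\mathcal P_b$.*

*Proof.* Theorem 1 gives the lower bound. The procedure has two phases.

*Screening.* Run $L'=\lceil\log_2(\alpha^{-1}\ln K)\rceil$ consecutive epochs of type (c), starting from uniform weights. Let $\ell_e$ be the value of $\ell$ after $e$ epochs. Since $\ell$ depends on $P$ only through $b$, the supermartingale argument for (6) also applies to a drifting stream. It gives
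$$\mathbb E[\ell_{e+1}\mid\text{past}]\le\ell_e/4+1,$$
which is at most $\ell_e/2$ when $\ell_e>4$. Hence
$$4\,\mathbb P(\ell_0,\dots,\ell_{L'}>4)\le\mathbb E\big[\ell_{L'}\mathbf 1\{\ell_0,\dots,\ell_{L'-1}>4\}\big]\le2^{-L'}\ln K\le\alpha.$$
Let $S$ consist of the designs with a nonempty zone whose weight was at least $e^{-4}$ initially or at the end of some epoch. Then $|S|\le55(L'+1)$, and $b\in S$ with probability at least $1-\alpha/4$.

*Comparison.* We use the tests of Le Cam and Birgé, whose construction we recall. Put $\varepsilon=1/(32T_{IZ})$. Take $P\in\mathcal P_i$ and $P'\in\mathcal P_j$, $i\ne j$, with densities $p,p'$ and affinity $\rho=\int\sqrt{pp'}$. Lemma 1(ii) and $\mathrm{KL}\le\chi^2$ give
$$\frac1{8T_{IZ}}<\frac12\int\frac{(p-p')^2}{p+p'}\le2(1-\rho),$$
so $\rho\le1-2\varepsilon$. Let $\varphi$ be $\sqrt{p'/p}$ clipped to $[\varepsilon,1/\varepsilon]$. Then
$$\mathbb E_P\varphi+\mathbb E_{P'}\varphi^{-1}\le2(\rho+\varepsilon)\le2(1-\varepsilon).$$
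By Lemma 3 and the convexity of the zones, a single $\varphi$ satisfies the outer inequality for all pairs $(P,P')$. After multiplying $\varphi$ by a constant, both $\sup_{\mathcal P_i}\mathbb E\varphi$ and $\sup_{\mathcal P_j}\mathbb E\varphi^{-1}$ are at most $1-\varepsilon$.

Run $n=\lceil\varepsilon^{-1}\ln(110(L'+1)/\alpha)\rceil$ new stages. For $i<j$, let $i$ beat $j$ if the product of $\varphi$ over these stages is below one, and let $j$ beat $i$ otherwise. Select a design that beats all others in $S$, or any design if there is none. By successive conditioning and Markov's inequality, $b$ loses a given comparison with probability at most $e^{-n\varepsilon}$. The total error probability is at most $\alpha/4+\alpha/2$. The expected number of stages is $8T_{IZ}L'+n$, which has the stated order. ∎

### 3.5 High Confidence and Selection without an Indifference Zone

**Assumption 2.** *For a known $\sigma$, $\mathbb E_Ph_i(\zeta)^2\le\sigma^2$ for all $i$ and all $P\in\mathcal P$.*

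Put $V=1+\sigma^2/\delta^2$. The median-of-means estimator finds one mean within $\eta$, with probability $1-\alpha$, from $C(1+\sigma^2/\eta^2)\ln(1/\alpha)$ observations (see, e.g., Lugosi and Mendelson (2019)).

Call a procedure *IZ-free* if, under every $P$, it selects a suboptimal design with probability at most $\alpha$, and it stops almost surely when the best design is unique. For nonempty $U\subseteq\mathcal I$ and $s\in\mathbb R$, consider the problem whose alternatives are the designs in $U$ and a standard with known performance $s$. Its cost is the infimum, over IZ-free procedures, of the supremum of $\mathbb E_P\tau$ over those $P$ whose best alternative leads by at least $\delta$.

Let $\tau_F^*(\delta,\alpha)$ be the supremum of this cost over $(U,s)$. Let $\bar T(\delta)$ be the largest characteristic time of a subset of designs.

**Theorem 4** *Let Assumptions 1 and 2 hold. Then*
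$$\tau^*(\delta,\alpha)\le C\Big[\Lambda\,T\Big(\frac\delta{C\Lambda}\Big)+V\Big]\ln\frac1\alpha,\tag{7}$$
$$\frac{\bar T(2\delta)}C-V\le\tau_F^*(\delta,\alpha)\le C\Big[\Lambda\,\bar T\Big(\frac\delta{C\Lambda}\Big)+V\Big]\ln\frac1\alpha.\tag{8}$$

*Proof of (7).* Run SC-IU independently $\lceil\log_2(2/\alpha)\rceil$ times, with $M=2$ and tolerance $\delta/(4(L+12))$. Each run is $\delta/2$-good with probability at least $1/2$. On new data, estimate the performances of all the returned designs within $\delta/4$, with total error probability $\alpha/2$. Select the design with the largest estimate. A known standard can be included in this last comparison at no cost.

*Proof of the upper bound in (8).* Round $k=1,2,\dots$ uses new data for three tasks, each with tolerance $\delta/4$ and error probability $\alpha2^{-k-3}$. It selects a good alternative $i$, selects a good alternative $j$ among the rest, and estimates $H_i-H_j$. It stops with $i$ if the estimate exceeds $\delta/2$.

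If all three tasks succeed, the round can stop only at the best alternative, and it does stop when that alternative leads by $\delta$. In the latter case the number of rounds has a geometric tail, and (7) bounds the expected cost. To ensure stopping for smaller leads, run in parallel any IZ-free procedure of level $\alpha/2$, such as one based on median-of-means intervals and a union bound. Stop when either procedure does.

*Proof of the lower bound in (8).* We bound $T^\circ(2\delta)$ for $\mathcal I$; the argument is the same for any subset. Let $t>\tau^*_F$ and $n=\lceil8t\rceil$. For each $(U,s)$, take an IZ-free procedure of cost at most $t$, and say that it *accepts* if it selects the standard within $n$ stages. It accepts with probability at least $5/8$ if the standard leads by $\delta$, and at most $1/4$ if the standard is suboptimal.

Fix $Q\in\mathcal P$ and let $\rho=1/(n+4\sigma^2/\delta^2)$. For an integer $k\ge2$, define
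$$\mathcal B_{k,s}=\{P\in\mathcal P:\mathrm{KL}(P\|Q)\le k\rho,\ s<f(P)\le s+\delta\}.$$
Put $a=16(k+1)$ and $N=\lceil256e^a\rceil$. Let $\mathbf P_0,\dots,\mathbf P_N$ be independent copies of any configuration in $\mathcal B_{k,s}$, and let $U$ contain one best design for each of $\mathbf P_1,\dots,\mathbf P_N$. We compare two experiments. In the first, $n$ observations come from $\mathbf P_0$. In the second, they come from $\mathbf P_J$, with $J$ uniform on $\{1,\dots,N\}$.

We use the soft covering argument of Han and Verdú (1993). The likelihood ratio for the data and $(\mathbf P_1,\dots,\mathbf P_N)$ is $N^{-1}\sum_jR_j$, where $R_j$ is the density of $\mathbf P_j^{\otimes n}$ with respect to $\mathbb E\mathbf P_0^{\otimes n}$. When the data come from $\mathbf P_1$, we have $\mathbb E(\ln R_1)^+\le nk\rho+1\le k+1$, so $R_1>e^a$ has probability at most $1/16$.

In the first experiment, the variables $R_j\mathbf 1\{R_j\le e^a\}$ are i.i.d. given the data. Their conditional mean is at most $1$, their mean is at least $15/16$, and their conditional variance is at most $e^a$. The total variation distance between the experiments is therefore
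$$\mathbb E\Big(1-\frac1N\sum_jR_j\Big)^+\le\frac1{16}+\sqrt{\frac{e^a}N}\le\frac18.$$

In the second experiment the standard is suboptimal. The procedure for $(U,s)$ thus accepts with probability at most $3/8$ in the first, so the standard leads by $\delta$ under $\mathbf P_0$ with probability at most $3/5$. Otherwise $U$ contains a $2\delta$-good design for $\mathbf P_0$. Since $U$ is independent of $\mathbf P_0$ and $|U|\le N$, some $u$ has $\mathbb Eu(G_{2\delta}(\mathbf P_0))\ge2/(5N)$. By Lemma 3, one distribution $u_{k,s}$ achieves this bound for every $P\in\mathcal B_{k,s}$.

By (2), at most $3k$ sets $\mathcal B_{k,s}$ cover the KL ball of radius $k\rho$. Also by (2), a best design for $Q$ is $2\delta$-good on the ball of radius $\rho$. Let $u$ put mass at least $3/4$ on that design, and mass $2^{-k-1}/(3k)$ on each of the corresponding $u_{k,s}$. The left side of (1) then vanishes when $\mathrm{KL}(P\|Q)\le\rho$, and is at most $Ck$ when $(k-1)\rho<\mathrm{KL}(P\|Q)\le k\rho$. Thus $T^\circ(2\delta)\le C/\rho\le C(t+V)$, and Theorem 1 completes the proof. ∎

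### 3.6 Implementation Guidance

Any upper bound on $T$ or $T_{IZ}$ may be used in its place, and (1) is a convenient way to obtain one. The procedures do not store past observations. If observations take $D$ values and $\mathcal P$ is a polytope, an update of type (c) is a convex feasibility problem in $K(D+1)$ variables, with one constraint per vertex of each zone. Updates of types (a) and (b) are convex but have infinitely many constraints. We do not claim that they can be computed efficiently.

## 4 TIGHTNESS EXAMPLES

**Theorem 5** *There are problems with finitely many possible observations, satisfying Assumption 1, with the following properties.*

*(i) For arbitrarily large $K$ and outputs in $\{0,1\}$, every subproblem with one distribution per preference zone can be solved with probability $0.99$ in $12$ stages, so that $T_{IZ}\le12$. Nevertheless $\tau^*_{IZ}(\delta,1/4)\ge\frac14\ln\ln K$.*

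*(ii) For every integer $M\ge2$ and arbitrarily large $K$,*
$$\tau^*\Big(\frac{\delta\ln\ln K}{24\ln(48M)},\frac14\Big)\ge M\,T^\circ(\delta).$$

Part (i) shows that no choice of one least favorable distribution per design determines the sample size within a constant factor, even for i.i.d. data. Part (ii) shows that the loss of tolerance in Theorem 2 has the right order whenever the number of stages may exceed $T$ by a factor of at least $C\Lambda^2$.

*Proof of (i).* Fix $n\ge3$. Put $\epsilon_1=2^{-n-12}$, $\epsilon_{l+1}=\epsilon_l^2$ and $K=\epsilon_{n+1}^{-3}$, so that $\ln\ln K\le2n$. Take nested partitions of $\mathcal I$ in which level $l=1,\dots,n+1$ has $\epsilon_l^{-3}$ cells of equal size. Let $s(i,j)$ be the first level that separates $i$ and $j$.

An observation is a subset $\zeta\subseteq\mathcal I$, and $h_i(\zeta)=\mathbf 1\{i\in\zeta\}$. Define
$$\mathcal C_b=\{P:H_b(P)=1,\ H_i(P)\le\epsilon_{s(b,i)}\ \forall i\ne b\}.$$
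Let $\mathcal P$ be the convex hull of $\bigcup_b\mathcal C_b$, and let $\delta=1-\epsilon_1$. Then $\mathcal C_b\subseteq\mathcal P_b$. Conversely, every member of $\mathcal P_b$ is a mixture that gives weight at least $1-2\epsilon_1$ to a member of $\mathcal C_b$, because $H_b\le\epsilon_1$ on the other $\mathcal C_j$.

*Subproblems are easy.* First take $P_i\in\mathcal C_i$, and let $v_i$ be the unit vector $\sqrt{P_i}$. The laws $P_i$ and $P_j$ overlap only on subsets containing both $i$ and $j$, so $\langle v_i,v_j\rangle\le\epsilon_{s(i,j)}$. Fix $b$ and put $a_i=\langle v_b,v_i\rangle$.

If $k\ge1$ designs in one cell of level $l\le n$ have $a_i^2>2\epsilon_{l+1}$, then summing their vectors gives
$$2\epsilon_{l+1}k^2<\Big\|\sum v_i\Big\|^2\le k+k^2\epsilon_{l+1}.$$
Hence $k<\epsilon_l^{-2}$, and at most $\epsilon_l^{-5}$ designs in total have $a_i^2>2\epsilon_{l+1}$. Maximum likelihood with $12$ observations therefore errs with probability at most
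$$\sum_{i\ne b}a_i^{12}\le\sum_{l=1}^n\epsilon_l^{-5}(2\epsilon_l)^6+K(2\epsilon_{n+1})^6\le128\epsilon_1.$$
For general $P_i\in\mathcal P_i$, use the rule built from their components in $\mathcal C_i$. The error grows by at most $24\epsilon_1$ and stays below $0.01$.

*The full problem is hard.* Put $w_l=\epsilon_l^{-(n+2-l)}/K$. Since $(j+1)2^{-j}\le1$ for integers $j\ge0$, we have $w_l\le\epsilon_{n+1}^2$ and $\sum_lw_l\le1/2$. Draw $b$ uniformly. Independently for each $i\ne b$, set $p_i=\epsilon_l$ with probability $w_l$ for each $l\ge s(b,i)$, and set $p_i=0$ otherwise. Let $P$ include $b$ always, and include each other $i$ independently with probability $p_i$. Then $P\in\mathcal C_b$.

Given $b$, the records of the designs over $n$ stages are independent elements of $\{0,1\}^n$. The record of $b$ is all ones, and that of $i$ has law $\gamma_{s(b,i)}$, where
$$\gamma_l=\sum_{k\ge l}w_k\,\mathrm{Ber}(\epsilon_k)^{\otimes n}+\Big(1-\sum_{k\ge l}w_k\Big)\mathrm{Ber}(0)^{\otimes n}.$$
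A record with $t\ge1$ ones contributes at most
$$\frac{(w_l\epsilon_l^t)^2}{w_{l+1}\epsilon_{l+1}^t/2}=\frac{2w_l^2}{w_{l+1}}=\frac2{K\epsilon_l^2}$$
to $\chi^2(\gamma_l\|\gamma_{l+1})$. The zero record contributes at most $2w_l^2$, which is smaller. Thus $\mathrm{KL}(\gamma_l\|\gamma_{l+1})\le2^{n+1}/(K\epsilon_l^2)$.

In hybrid experiment $l$, give each design $i\ne b$ the law $\gamma_{\min\{s(b,i),l\}}$. Hybrid $n+1$ is the true experiment. Hybrids $l$ and $l+1$ differ in at most $K\epsilon_l^3$ records, so by Pinsker's inequality their total variation distance is at most $\sqrt{2^n\epsilon_l}$. These distances sum to at most $1/32$.

In hybrid 1, the law of the data given $b$ has density at most $1/\gamma_1(1,\dots,1)$ with respect to $\gamma_1^{\otimes K}$. Any rule is then correct with probability at most $1/(Kw_1\epsilon_1^n)=\epsilon_1$. So in the true experiment, $n$ stages give success probability at most $1/32+\epsilon_1<1/4$. A procedure that succeeds with probability $3/4$ must run longer with probability at least $1/2$. Hence $\tau^*_{IZ}\ge n/2$. ∎

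*Proof of (ii).* Let $B=48M$ and $J\ge1$. Split $d=\sum_{l=1}^JB^l$ coordinates into blocks of sizes $B,B^2,\dots,B^J$, and let $l(j)$ be the block of coordinate $j$. An observation is a uniform coordinate $j$ together with a sign $y$ of mean $\mu_j$, where $\mu\in[-1,1]^d$ is unknown. The designs are $x\in\{-1,1\}^d$, with $h_x(j,y)=d\,x_jy\,B^{-l(j)}$. Thus $H_x=\sum_jx_j\mu_jB^{-l(j)}$ and $\ln K\le B^J$. Take $\delta=6$.

*The characteristic time is small.* Let $Q$ and $P$ have parameters $\bar\mu$ and $\mu$, and put $v=\|\mu-\bar\mu\|^2$. Pinsker's inequality gives $\mathrm{KL}(P\|Q)\ge v/(2d)$. Let $x^0$ be a sign vector of $\bar\mu$. Its opportunity cost on block $l$ is at most $2\min\{1,\sqrt{v/B^l}\}$.

Let $u$ put mass at least $3/4$ on $x^0$. For each $k=1,\dots,J$, let it spread mass $2^{-k-2}$ uniformly over the designs that agree with $x^0$ outside the first $k$ blocks.

Let $k$ be the largest index in $\{1,\dots,J\}$ with $B^{k+1}\le v$, and let $k=0$ if there is none. Correcting $x^0$ on the first $k$ blocks leaves opportunity cost at most $2+2\sum_{i\ge0}B^{-i/2}\le6$. If $k=0$, the left side of (1) vanishes. Otherwise it is at most
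$$(k+2+2B^k)\ln2\le3B^k\le3v/B.$$
Hence $T^\circ(6)\le6d/B=d/(8M)$.

*Selection is hard.* Draw $\mu$ uniformly from $\{-1,1\}^d$, and consider any selection $x$ based on $\lfloor d/2\rfloor$ stages. Its opportunity cost is at least
$$W=\sum_{j\text{ unobserved}}(1-x_j\mu_j)B^{-l(j)}.$$
Each coordinate is unobserved with probability at least $1/2$, so $\mathbb EW\ge J/2$. These events are negatively correlated, and the unobserved signs are independent and uniform given the data. Therefore $\mathrm{Var}\,W\le2\sum_lB^{-l}\le1/40$, and Chebyshev's inequality gives $\mathbb P(W\le J/4)\le0.4$.

A procedure with $\sup_P\mathbb E_P\tau\le d/8$ runs beyond $d/2$ stages with probability at most $1/4$. It therefore selects a $J/4$-good design with probability at most $0.65$ under this prior. Thus $\tau^*(J/4,1/4)\ge d/8\ge M\,T^\circ(6)$. Since $J\ge\ln\ln K/\ln B$, the claim follows. ∎

## 5 CONCLUSION AND FUTURE DIRECTIONS

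For convex, dominated input models, the worst-case data requirement of fixed confidence R&S is determined, up to factors of $\log\log K$, by a ratio of two mutual informations involving one observation. The ratio accounts for the common input effect without a covariance matrix, a Lipschitz constant or a normal approximation.

Three questions remain. First, the results count stages, so efficient updates and the allocation of replications among designs need separate study. Second, convexity is used to average the input distribution given a target design. This step is unavailable for most parametric families and for models that impose independence between input sources. Third, the lower bound without an IZ is a worst case over subsets and standards, and we have not characterized that guarantee for one fixed set of designs.
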